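\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{$K$-Receiver Wiretap Channel: Admissible Encoding Orders and Their Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $K$-receiver Gaussian multiple-input multiple-output (MIMO) wiretap channel, a transmitter with $n$ antennas serves $K$ receivers and hides all messages from one eavesdropper. The secrecy capacity region is the convex hull of $K!$ dirty-paper regions, one for each encoding order. Sorting the receivers by weight is known to maximize the weighted sum-rate, but this rule runs through all $K!$ orders as the weights vary. In this paper, we strengthen the rule. The optimum is always attained by a subsequence of the sorted order whose initial segments are cut out by ellipsoids, and the other receivers may be placed anywhere. The ellipsoid condition involves only the legitimate channels. For $n\ge2$ and single-antenna receivers, we deduce that the worst-case number of orders needed to generate the region is $(c\min\{K,n^2\})^K$ with $1/4\le c\le7$, and that it equals $K!$ if and only if $K\le n^2$. With up to $r$ antennas per receiver, the lower bound on $c$ remains and the upper bound becomes $O(\log 2r)$. Next, for fixed $n$ and $\epsilon>0$, we show that $O(\log K)$ orders, chosen without knowing the channel, reach every point of the region up to a fraction $\epsilon$ of its total rate. For $n\ge2$ and small $\epsilon$, $\Omega(\log K)$ such orders are necessary. The upper bounds cover total power, per-antenna and covariance constraints. The lower bounds are proved under a total power constraint.
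\end{abstract}

\section{Introduction}

The \textit{multi-receiver wiretap channel} extends Wyner's model \cite{wyner} to a downlink: $K$ receivers each want their own message, and an external eavesdropper must learn none of them. For the Gaussian MIMO version, Ekrem and Ulukus \cite{eu} showed that dirty-paper coding (DPC) with stochastic encoding achieves the secrecy capacity region. DPC encodes the receivers one after another, and the region is the convex hull of the regions of all $K!$ encoding orders.

Qi, Vaezi and Poor \cite[Theorem 1]{qvp}, following the conference paper \cite{qv}, showed that under a total power constraint the weighted sum-rate (WSR) is maximized by encoding in descending order of the weights. The same rule is classical for the broadcast channel (BC) without secrecy, where it follows from the polymatroid structure of the multiple access channel (MAC) \cite{th} and BC-MAC duality \cite{vjg}. The rule selects one order for each weight vector. It does not shorten the list of orders needed for the whole region, because every order is the descending order of some weights.

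In this paper, we determine how long that list has to be. We show that the receivers with positive rate cannot appear in an arbitrary sequence. Each initial segment must be separable from the later receivers by an ellipsoid in the transmit space. Ellipsoids have $n^2$ real parameters, where $n$ is the number of transmit antennas, so few sequences have this property when $K$ is much larger than $n^2$.

Our ellipsoids come from channel enhancement, which was introduced by Weingarten, Steinberg and Shamai \cite{wss} and adapted to this channel in \cite{eu}. There it serves to prove a converse. We add a non-containment property of the enhanced channels and use it to restrict the order. The quantity $n^2$ is familiar from the work of Yu and Rhee \cite{yr}, who bounded the number of active users at sum capacity without secrecy. With distinct weights all $K$ receivers can be active, so such a bound does not by itself limit the number of orders. Recent work on the optimality conditions of the BC \cite{sy} keeps the descending order fixed. We know of no earlier determination of the number of necessary orders, even without an eavesdropper.

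Our contributions are the following.
\begin{itemize}
\item We prove that, for every weight vector, some \textit{admissible} subsequence of a descending order is already optimal, and so is every order that contains it (Theorem~\ref{thm:order}). Admissibility does not depend on the weights, the eavesdropper or the input constraint.
\item For $n\ge2$, we show that $(6n^2+1)^K$ orders generate the exact region when the receivers have one antenna, and that $(O(n^2\log 2r))^K$ orders do so when they have up to $r$ antennas (Theorem~\ref{thm:upper}).
\item Under a total power constraint, we construct open sets of channels that need at least $(\min\{K,n^2\}/4)^K$ orders, and all $K!$ orders if $K\le n^2$ (Theorem~\ref{thm:lower}). For $n\ge2$ and bounded $r$, this determines the base of the exponential up to a constant factor. For growing $r$, a factor $O(\log 2r)$ in the base remains open.
\item For fixed $n\ge2$ and fixed small $\epsilon$, we show that $\Theta(\log K)$ channel-independent orders are necessary and sufficient to lose at most a fraction $\epsilon$ of the total rate at every point of the region (Theorem~\ref{thm:universal}).
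\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:order} proves the ordering theorem, and Section~\ref{sec:number} counts the orders. Section~\ref{sec:universal} treats channel-independent families. Section~\ref{sec:two} illustrates the results for two antennas, and Section~\ref{sec:conc} concludes.

\textit{Notation:} $X^\dagger$, $|X|$ and $\tr X$ are the conjugate transpose, determinant and trace of a matrix $X$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. For a real vector $w$, $w^+$ is its entrywise positive part. Logarithms are natural unless a base is shown.

\section{System Model}\label{sec:model}

The receivers and the eavesdropper observe
\begin{equation}
y_k=H_kx+z_k,\quad k=1,\dots,K,\qquad y_e=Gx+z_e,
\end{equation}
where $x\in\mathbb C^n$ and the noise entries are independent $\mathcal{CN}(0,1)$ variables. The channel matrices are fixed and known. Each $H_k$ has rank at most $r$, where $1\le r\le n$, and $G$ is arbitrary. We put $B_k=H_k^\dagger H_k$ and $E=G^\dagger G$.

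The input covariance must lie in a nonempty compact convex set $\mathcal S$ of positive semidefinite matrices. We assume that $0\preceq S'\preceq S\in\mathcal S$ implies $S'\in\mathcal S$. Total power, per-antenna and covariance constraints are of this form.

\subsection{$K$-Receiver Wiretap Channel}

A \textit{sequence} $\sigma=(\sigma_1,\dots,\sigma_m)$ is a list of distinct receivers, with $\sigma_1$ encoded first. An \textit{order} is a sequence of length $K$. An order \textit{extends} $\sigma$ if it contains $\sigma$ as a subsequence, not necessarily consecutive. For $B\succeq0$ let
\[
f_B(S)=\log|I+BS|-\log|I+ES|,
\]
and write $f_k$ for $f_{B_k}$. Given covariances $Q_k\succeq0$, the DPC secrecy rates of $\sigma$ are
\begin{equation}\label{eq:rate}
R_{\sigma_j}=f_{\sigma_j}(S_j)-f_{\sigma_j}(S_{j+1}),\qquad S_j=\sum_{i=j}^mQ_{\sigma_i},\quad S_{m+1}=0.
\end{equation}
Receivers outside $\sigma$ have rate zero. The covariances are \textit{feasible} if $S_1\in\mathcal S$.

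For an order $\pi$, let $\mathcal R_\pi$ consist of the nonnegative vectors that lie entrywise below the rates \eqref{eq:rate} of some feasible covariances. For a nonempty family $\Pi$ of orders, let $\mathcal R(\Pi)$ be the convex hull of $\bigcup_{\pi\in\Pi}\mathcal R_\pi$. By \cite[Theorem 4 and Section 3.4]{eu}, the secrecy capacity region is
\begin{equation}\label{eq:cap}
\mathcal C=\mathcal R(\{\text{all orders}\}).
\end{equation}
That result is stated for real channels, and we use its complex form as in \cite{qvp}. All our proofs concern the region \eqref{eq:cap} itself.

\subsection{Families of Encoding Orders}

For weights $w\in\mathbb R_+^K$, define
\begin{equation}\label{eq:wsr}
\varphi_\sigma(w)=\max_{\text{feasible }Q}\sum_kw_kR_k,\qquad \varphi(w)=\max_\pi\varphi_\pi(w).
\end{equation}
These functions are continuous in the weights and in the channel matrices. A sequence $\sigma$ is \textit{optimal} for $w$ if $\varphi_\sigma(w)=\varphi(w)$. It is \textit{descending} if $w_{\sigma_1}\ge\dots\ge w_{\sigma_m}$. If $\pi$ extends $\sigma$, then $\varphi_\pi\ge\varphi_\sigma$, since the extra receivers can be given zero covariance.

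A family $\Pi$ is \textit{complete} if $\mathcal R(\Pi)=\mathcal C$. We denote by $\nu(K,n,r)$ the size of a smallest complete family, maximized over all $H_1,\dots,H_K$, $G$ and $\mathcal S$ as above.

\subsection{A Matrix Map}

For $X,S\succeq0$ let $J(X,S)=X(I+SX)^{-1}$. This matrix is the gradient of $\log|I+XS|$ in $S$, and it equals $(X^{-1}+S)^{-1}$ when $X\succ0$. For fixed $S$, the map $J(\cdot,S)$ is a bijection from the positive semidefinite cone onto the convex set
\[
\mathcal D(S)=\{C\succeq0:\ S^{1/2}CS^{1/2}\prec I\}.
\]
Its inverse is $C\mapsto C(I-SC)^{-1}$, and both maps preserve $\preceq$. For $X,Y,S,Q\succeq0$ we also have
\begin{align}
J(X,S+Q)&=J(J(X,S),Q),\label{eq:J1}\\
\frac{|I+X(S+Q)|}{|I+XS|}&=|I+J(X,S)Q|=|I-J(X,S+Q)Q|^{-1},\label{eq:J2}\\
J(X,S)-J(Y,S)&=(I+YS)^{-1}(X-Y)(I+SX)^{-1}.\label{eq:J3}
\end{align}
These facts are direct computations for positive definite matrices and extend by continuity.

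\section{Optimal Encoding Order}\label{sec:order}

We begin by showing what happens when two neighbors in a sequence trade places.

\begin{lem}\label{lem:swap}
Suppose that receiver $j$ is encoded immediately before receiver $i$. The two can be interchanged, and $Q_i+Q_j$ redivided between them, so that all other rates stay the same and
\[
R_i'=R_i+\alpha,\qquad R_j'=R_j-\alpha+\beta
\]
for some $\alpha,\beta\ge0$. If $B_i=E$, then $\alpha=0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:swap}.\end{proof}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every descending order is optimal. In any sequence, consecutive receivers of equal weight can be permuted without changing $\varphi_\sigma(w)$.
\item[(b)] Given a sequence and feasible covariances, any receiver can be deleted, and the other covariances adjusted feasibly, so that no remaining rate decreases.
\item[(c)] $\max_{R\in\mathcal R_\pi}w\cdot R=\varphi_\pi(w^+)$ for all $w\in\mathbb R^K$. Hence $\Pi$ is complete if and only if it contains an optimal order for every $w\ge0$.
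\end{enumerate}
\end{lem}
\begin{proof}
(a) The interchange in Lemma~\ref{lem:swap} changes the WSR by $(w_i-w_j)\alpha+w_j\beta$, which is nonnegative if $w_i\ge w_j$. Such interchanges turn any order into any given descending order. If $w_i=w_j$, the interchange can be made in both directions.

(b) To delete $i$, first replace $B_i$ by $E$. This affects no other rate. Move $i$ to the front by Lemma~\ref{lem:swap}. Since $\alpha=0$ at each step, no other rate decreases. Now drop $i$ and its covariance. The other rates do not change, and the total covariance can only decrease.

(c) The left side is clearly at most $\varphi_\pi(w^+)$. Conversely, take a solution attaining $\varphi_\pi(w^+)$ and delete receivers with negative rate until none is left. This does not lower the WSR and gives a point of $\mathcal R_\pi$. Then set to zero the coordinates with $w_k<0$. The last claim holds because a compact convex set is determined by its support function.
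\end{proof}

Part (a) recovers the descending rule of \cite{qvp}, for every $\mathcal S$. We do not use the dual problem of \cite{qvp}, whose derivation maximizes the legitimate terms and the eavesdropper terms separately.

The next lemma is stated for the constraint $S_1\preceq I$, to which the general case reduces as follows. Given a solution attaining $\varphi_\sigma(w)$, put $V=S_1^{1/2}$ and substitute
\begin{equation}\label{eq:norm}
Q_k=V\tilde Q_kV,\qquad \tilde B_k=VB_kV,\qquad \tilde E=VEV.
\end{equation}
The rates of $\tilde Q$ on the channel $(\tilde B_k,\tilde E)$ equal those of $Q$ on the original channel. Every $\tilde Q$ with $\sum_k\tilde Q_k\preceq I$ gives a feasible $Q$. The given solution is of this form, as one sees by conjugating it with the pseudoinverse of $V$. It therefore solves this \textit{normalized} problem.

\begin{lem}\label{lem:enh}
Let $w_1\ge\dots\ge w_m>0$, and let $Q_1,\dots,Q_m$ maximize the WSR of the sequence $(1,\dots,m)$ subject to $S_1\preceq I$. There are matrices $N_1\preceq\dots\preceq N_m$ such that
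\begin{enumerate}
\item[(a)] $B_j\preceq N_j$ for all $j$, and $N_j=N_{j+1}$ if $w_j=w_{j+1}$;
\item[(b)] $(N_j-B_j)\,[J(S_j,N_j)-J(S_{j+1},N_j)]=0$ for all $j$;
\item[(c)] if $j\ge2$, $w_{j-1}>w_j$ and $R_j>0$, then $B_j\not\preceq N_{j-1}$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:enh}.\end{proof}

The matrices $N_j$ are the enhanced channels of \cite{wss,eu}. Part (c) is the property that restricts the order.

\begin{dfn}
For $M\succeq0$, let
\[
\mathcal A(M)=\{k:\ H_kMH_k^\dagger\prec I\}=\{k:\ M^{1/2}B_kM^{1/2}\prec I\}.
\]
A sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ is \textit{admissible} if for each $j=0,\dots,m$ there is an $M\succeq0$ with
\begin{equation}\label{eq:adm}
\mathcal A(M)\cap\{\sigma_1,\dots,\sigma_m\}=\{\sigma_1,\dots,\sigma_j\}.
\end{equation}
\end{dfn}

For a single-antenna receiver, $k\in\mathcal A(M)$ means that the vector $H_k^\dagger$ lies in the possibly unbounded ellipsoid $\{v:v^\dagger Mv<1\}$. In general, it means that the image of the closed unit ball under $H_k^\dagger$ lies in that ellipsoid. Note that a subsequence of an admissible sequence is admissible.

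\begin{thm}\label{thm:order}
For every $G$, $\mathcal S$ and $w\ge0$, there is a descending admissible sequence $\sigma$ that is optimal. Every order extending $\sigma$ is optimal as well. If the weights are positive and distinct, $\sigma$ can be taken to be the list of receivers with positive rate in any optimal solution for the descending order.
\end{thm}

\begin{proof}
First let $w_1>\dots>w_K>0$, after relabeling. Take an optimal solution for the order $(1,\dots,K)$, and let $\sigma$ list the receivers with $R_k>0$. Delete all other receivers by Lemma~\ref{lem:basic}(b). Their rates were not positive, and the rates in $\sigma$ do not decrease. Thus $\varphi_\sigma(w)\ge\varphi(w)$, so $\sigma$ and all its extensions are optimal.

Next, we prove admissibility. A receiver with $H_k=0$ cannot have positive rate, so $M=tI$ with large $t$ satisfies \eqref{eq:adm} for $j=0$. For $j\ge1$, normalize the original solution by \eqref{eq:norm} and apply Lemma~\ref{lem:enh}. Put $N=N_{\sigma_j}$. For $k\le\sigma_j$ we have
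\[
\tilde B_k\preceq N_k\preceq N.
\]
For $k>\sigma_j$ in $\sigma$, we have $N\preceq N_{k-1}$ and $\tilde B_k\not\preceq N_{k-1}$, hence $\tilde B_k\not\preceq N$. Choose $\delta>0$ so small that $\tilde B_k\not\preceq N+\delta I$ for all these later $k$, and set
\[
M=V(N+\delta I)^{-1}V.
\]
The conditions $H_kMH_k^\dagger\prec I$ and $\tilde B_k\prec N+\delta I$ are equivalent, since both say that $H_kV(N+\delta I)^{-1/2}$ has spectral norm less than one. So \eqref{eq:adm} holds.

Finally, any $w\ge0$ is a limit of weight vectors with positive distinct entries. There are finitely many sequences, so one admissible $\sigma$ is descending and optimal for infinitely many of these vectors. By continuity it is descending and optimal for $w$.
\end{proof}

\begin{rem}
It is stated in \cite{qvp} that distinct weights leave only one optimal order. Theorem~\ref{thm:order} shows that this can be true only if the descending order is admissible. Otherwise $\sigma$ omits a receiver, and at least $K$ orders are optimal. An example is given in Section~\ref{sec:two}.
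\end{rem}

\begin{cor}\label{cor:prec}
If $B_j$ lies below a convex combination of the matrices $B_i$, $i\in\mathcal I$, in the semidefinite order, then no admissible sequence lists $j$ after all members of $\mathcal I$. In particular, if $B_1\preceq\dots\preceq B_K$, then the order $(1,\dots,K)$ alone is complete for every eavesdropper.
\end{cor}
\begin{proof}
$\mathcal I\subseteq\mathcal A(M)$ implies $j\in\mathcal A(M)$. In the second case every admissible sequence is therefore increasing, and we apply Theorem~\ref{thm:order} and Lemma~\ref{lem:basic}(c).
\end{proof}

Thus one order suffices when $n=1$. From now on we assume $n\ge2$.

\section{Number of Encoding Orders}\label{sec:number}

\subsection{Upper Bound}

A set $\mathcal I$ of receivers is \textit{shattered} if each of its subsets has the form $\mathcal A(M)\cap\mathcal I$. The largest size of a shattered set is the Vapnik--Chervonenkis (VC) dimension of the sets $\mathcal A(M)$. Define
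\begin{equation}\label{eq:D}
D=\begin{cases}n^2,& r=1,\\ \lfloor n^2(9+4\log_2r)\rfloor,& r\ge2.\end{cases}
\end{equation}

\begin{lem}\label{lem:count}
No set of more than $D$ receivers is shattered. Any set of $m$ receivers has at most $(6D)^m$ admissible orderings.
\end{lem}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

Families of permutations with restricted patterns have been counted before, with bounds that are slightly more than exponential in general \cite{ck}. Here the initial segments form a class of bounded VC dimension, which permits a purely exponential bound.

\begin{thm}\label{thm:upper}
For any $H_1,\dots,H_K$ of rank at most $r$, there is a family of at most $(6D+1)^K$ orders that is complete for every $G$ and $\mathcal S$ simultaneously. If $K>D$, there is such a family with fewer than $K!$ orders.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:order} and Lemma~\ref{lem:basic}(c), a family is complete if it contains an extension of every admissible sequence. By Lemma~\ref{lem:count}, the number of admissible sequences is at most
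\[
\sum_{m=0}^K\binom Km(6D)^m=(6D+1)^K.
\]
If $K>D$, some set of receivers is not of the form $\mathcal A(M)$. An order with that set as an initial segment is not admissible. Remove it from the family of all orders. What remains still extends every admissible sequence, because a sequence of length less than $K$ has at least two extensions.
\end{proof}

\subsection{Lower Bound}

To show that many orders are needed, we prescribe an optimal solution and then choose the channel to fit it. We use the following form of duality.

\begin{pro}[BC-MAC duality \cite{vjg}]\label{pro:dual}
Let $G=0$, let the receivers have one antenna, and let $\mathcal S=\{S\succeq0:\tr S\le P\}$. For $p\in\mathbb R_+^K$ put $\rho_p(\mathcal I)=\log|I+\sum_{k\in\mathcal I}p_kB_k|$. Then, for every order $\pi$ and $w\ge0$, $\varphi_\pi(w)$ is the maximum of
\[
\Phi_\pi(w,p)=\sum_{j=1}^Kw_{\pi_j}\big[\rho_p(\{\pi_1,\dots,\pi_j\})-\rho_p(\{\pi_1,\dots,\pi_{j-1}\})\big]
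\]
over $p\ge0$ with $\sum_kp_k\le P$.
\end{pro}

\begin{thm}\label{thm:lower}
Let $K=m_1+\dots+m_L$ with $1\le m_g\le n^2$, and fix a total power constraint $P>0$ and a number of eavesdropper antennas. There is an open set of channels $(H_1,\dots,H_K,G)$ with single-antenna receivers, containing a channel with $G=0$, on which each of $m_1!\cdots m_L!$ orders is the only optimal order for some weight vector. Every complete family contains all these orders.
\end{thm}

\begin{proof}
Split the receivers into groups $\mathcal K_1,\dots,\mathcal K_L$ of sizes $m_1,\dots,m_L$. Choose $a_1,\dots,a_K\in\mathbb C^n$ such that
\begin{enumerate}
\item[(i)] within each group, the matrices $a_ka_k^\dagger$ are linearly independent over $\mathbb R$;
\item[(ii)] $a_i^\dagger(I+\sum_{k\in\mathcal I}a_ka_k^\dagger)^{-1}a_j\ne0$ whenever $i\ne j$ and $i,j\notin\mathcal I$.
\end{enumerate}
Each requirement says that a real polynomial in the real and imaginary parts of the vectors does not vanish. None of these polynomials is identically zero. For (i), rank-one matrices span the $n^2$-dimensional space of Hermitian matrices. For (ii), take $a_i=a_j\ne0$. So a generic choice satisfies all the requirements.

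Let $X_g=I+\sum_{k\in\mathcal K_1\cup\dots\cup\mathcal K_g}a_ka_k^\dagger$. For $k\in\mathcal K_g$ define
\begin{equation}\label{eq:constr}
p_k^0=a_k^\dagger\Big(\sum_{l=g}^LX_l^{-1}\Big)a_k>0,\qquad H_k=\frac{a_k^\dagger}{\sqrt{p_k^0}},\qquad w_k^0=L+1-g.
\end{equation}
Take $G=0$ and $P=\sum_kp_k^0$. Any other $P$ is obtained by scaling all $H_k$ by a common factor.

Suppose that $j$ immediately precedes $i$ in an order, and let $\mathcal I$ be the set of receivers before both. Interchanging $i$ and $j$ changes $\Phi_\pi(w,p)$ by $(w_i-w_j)\Delta$, where
\begin{align}
\Delta&=\rho_p(\mathcal I\cup\{i\})+\rho_p(\mathcal I\cup\{j\})-\rho_p(\mathcal I)-\rho_p(\mathcal I\cup\{i,j\})\notag\\
&=-\log\left(1-\frac{p_ip_j|H_iX^{-1}H_j^\dagger|^2}{(1+p_iH_iX^{-1}H_i^\dagger)(1+p_jH_jX^{-1}H_j^\dagger)}\right)\ge0\label{eq:Delta}
\end{align}
and $X=I+\sum_{k\in\mathcal I}p_kB_k$. Hence $\Phi(w,p)=\max_\pi\Phi_\pi(w,p)$ is attained by the descending orders. Since $p_k^0B_k=a_ka_k^\dagger$, property (ii) shows that all the quantities $\Delta$ are positive on a neighborhood $\mathcal U$ of $p^0$.

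At the weights $w^0$,
\[
\Phi(w^0,p)=\sum_{g=1}^L\rho_p(\mathcal K_1\cup\dots\cup\mathcal K_g).
\]
By (i), the $L$ matrices inside these determinants determine $p$. So this function is strictly concave in $p$. By \eqref{eq:constr}, all its partial derivatives at $p^0$ equal one. Hence $p^0$ is its unique maximizer subject to $p\ge0$ and $\sum_kp_k\le P$. By compactness and continuity, all maximizers of $\Phi(w,\cdot)$ lie in $\mathcal U$ when $w$ is close enough to $w^0$.

Now let $\pi$ be one of the $m_1!\cdots m_L!$ orders that list $\mathcal K_1$ first, then $\mathcal K_2$, and so on. Choose $w$ close to $w^0$ and strictly decreasing along $\pi$. Suppose that $\pi'\ne\pi$ were optimal for $w$, with maximizer $p$ in Proposition~\ref{pro:dual}. Then $p$ maximizes $\Phi(w,\cdot)$, so $p\in\mathcal U$. But $\pi'$ has two neighbors in increasing order of weight, and interchanging them strictly increases the WSR. This is a contradiction.

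We have obtained finitely many strict inequalities $\varphi_\pi(w)>\varphi_{\pi'}(w)$. They persist when $H_1,\dots,H_K$ and $G$ are perturbed slightly. The last claim follows from Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{cor}\label{cor:main}
For $n\ge2$, $1\le r\le n$ and all $K$,
\begin{equation}\label{eq:main}
\tfrac14\min\{K,n^2\}\le\nu(K,n,r)^{1/K}\le\min\{K,\,6D+1\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\nu(K,n,1)^{1/K}\le7\min\{K,n^2\}$, and $\nu(K,n,1)=K!$ if and only if $K\le n^2$.
\item[(b)] $\log\nu(K,n,r)=(1+o(1))\,K\log\min\{K,n^2\}$ as $\min\{K,n\}\to\infty$, uniformly in $r$.
\end{enumerate}
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $K!\le K^K$. Put $d=n^2$. If $K\le d$, Theorem~\ref{thm:lower} with one group gives $\nu=K!\ge(K/e)^K$. If $K>d$, write $K=qd+t$ with $0\le t<d$. Then
\[
\nu\ge(d!)^q\,t!\ge(d/e)^K(t/d)^t\ge(d/e)^Ke^{-d/e}\ge(d/4)^K,
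\]
because $x\log x\ge-1/e$ and $e^{1+1/e}<4$. Part (a) also uses the last claim of Theorem~\ref{thm:upper}. Part (b) follows from \eqref{eq:main}, since $D=O(n^2\log n)$.
\end{proof}

\section{Channel-Independent Encoding Orders}\label{sec:universal}

An exact description of $\mathcal C$ can thus require exponentially many orders. We now allow a small loss. Call $\Pi$ \textit{$\epsilon$-universal} if, for every channel with $K$ receivers and $n$ transmit antennas, every $\mathcal S$ and every $R\in\mathcal C$, there is an $R'\in\mathcal R(\Pi)$ with
\[
\|R-R'\|_1\le\epsilon\|R\|_1.
\]
The first step extends the bound of Yu and Rhee \cite{yr} to secrecy rates and to several weight levels.

\begin{lem}\label{lem:sparse}
For every $w\ge0$, there is an optimal descending sequence that contains at most $n^2$ receivers of each positive weight and none of weight zero.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:basic}(a) and (b), a descending sequence of all receivers with positive weight is optimal. Label it $(1,\dots,m)$, normalize an optimal solution by \eqref{eq:norm}, and drop the tildes. Let $a,\dots,b$ be the receivers with a given weight. By Lemma~\ref{lem:enh}, $N_a=\dots=N_b=N$. Put
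\[
U(S)=J(S,N),\qquad \Gamma_j=U(S_j)-U(S_{j+1})\succeq0.
\]
Then $(N-B_j)\Gamma_j=0$ for $a\le j\le b$. By Carath\'eodory's theorem for cones, $\sum_{j=a}^b\Gamma_j=\sum_{j=a}^bc_j\Gamma_j$ for some $c_j\ge0$, of which at most $n^2$ are nonzero. Define $S_j'$ by
\[
U(S_j')=U(S_{b+1})+\sum_{i=j}^bc_i\Gamma_i,\qquad a\le j\le b+1.
\]
The right side lies between $0$ and $U(S_a)$, hence in $\mathcal D(N)$, so $S_j'$ is well defined. Moreover
\[
S_a=S_a'\succeq\dots\succeq S_{b+1}'=S_{b+1}.
\]
The covariances $Q_j'=S_j'-S_{j+1}'$ are therefore feasible and leave the other weight levels unchanged. They vanish when $c_j=0$.

From $I-(N-B_j)U(S)=(I+B_jS)(I+NS)^{-1}$ we get
\[
f_j(S)=f_N(S)+\log|I-(N-B_j)U(S)|.
\]
The last term has the same value at $S_j'$ and at $S_{j+1}'$. Hence $R_j'=f_N(S_j')-f_N(S_{j+1}')$, and these rates add up to $f_N(S_a)-f_N(S_{b+1})$. The same computation with all $c_j=1$ shows that the original rates have this sum too. So the WSR is unchanged. Apply this to each weight level and drop the receivers with zero covariance.
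\end{proof}

The remaining step uses the random construction and the counting argument known for scrambling permutations \cite{spencer,furedi}.

\begin{thm}\label{thm:universal}
\begin{enumerate}
\item[(a)] For every integer $L\ge1$, there is a $(1/L)$-universal family $\Pi_L$ of at most
\[
T=\big\lceil n^2L^{n^2L+1}\log(K+1)\big\rceil
\]
orders. For every channel and every $\mathcal S$, it contains an exactly optimal order for each $w\ge0$ with at most $L$ distinct positive values.
\item[(b)] There is an absolute constant $\epsilon_0>0$ such that, for $n\ge2$ and $K\ge3$, every $\epsilon_0$-universal family has at least $\log_2(K-1)$ orders.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Consider tuples $(\mathcal I_1,\dots,\mathcal I_L)$ of disjoint, possibly empty sets of at most $n^2$ receivers each. There are at most $(K+1)^{n^2L}$ such tuples. An order \textit{respects} a tuple if it lists $\mathcal I_l$ before $\mathcal I_{l'}$ whenever $l<l'$.

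Give each receiver an independent uniform label in $\{1,\dots,L\}$ and sort by label, breaking ties by index. This order respects a given tuple with probability at least $\eta=L^{-n^2L}$. Draw $T$ such orders independently. The probability that some tuple is respected by none of them is at most
\[
(K+1)^{n^2L}(1-\eta)^T<(K+1)^{n^2L}e^{-\eta T}\le1.
\]
So there is a family $\Pi_L$ of at most $T$ orders in which every tuple is respected.

Let $w$ have at most $L$ distinct positive values. The weight levels of the sequence in Lemma~\ref{lem:sparse} form a tuple as above. By Lemma~\ref{lem:basic}(a), the arrangement within each level is immaterial. So every order that respects this tuple is optimal.

Next, let $R\in\mathcal C$. By the dual formula for the distance to a compact convex set and Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:dist}
\min_{R'\in\mathcal R(\Pi_L)}\|R-R'\|_1=\max_{\|w\|_\infty\le1}\Big[w\cdot R-\max_{\pi\in\Pi_L}\varphi_\pi(w^+)\Big].
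\end{equation}
Given $w$, round the entries of $w^+$ down to multiples of $1/L$. The result $\hat w$ has at most $L$ distinct positive values. Each $\varphi_\pi$ is nondecreasing by Lemma~\ref{lem:basic}(c), so
\[
w\cdot R-\frac{\|R\|_1}{L}\le\hat w\cdot R\le\varphi(\hat w)=\max_{\pi\in\Pi_L}\varphi_\pi(\hat w)\le\max_{\pi\in\Pi_L}\varphi_\pi(w^+).
\]
Thus \eqref{eq:dist} is at most $\|R\|_1/L$.

(b) Fix a channel from Theorem~\ref{thm:lower} with two transmit antennas, three receivers in one group, $P=1$ and $G=0$. There is a $\gamma>0$ such that each of its six orders exceeds the other five in WSR by at least $\gamma$ for some $w\in[0,1]^3$. Let $C_0$ be its sum capacity, and put $\epsilon_0=\gamma/(2C_0)$.

Assign these three channels to any three of the $K$ receivers, with zero columns for any extra antennas. Give the other receivers zero channels and zero weights. By Lemma~\ref{lem:basic}(b), $\varphi_\pi(w)$ depends only on the order that $\pi$ induces on the chosen three. If $\Pi$ misses one of the six induced orders, then for the corresponding $w$ some $R\in\mathcal C$ has $w\cdot(R-R')\ge\gamma$ for all $R'\in\mathcal R(\Pi)$. This gives $\|R-R'\|_1\ge\gamma>\epsilon_0\|R\|_1$.

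So an $\epsilon_0$-universal family induces all six orders on every triple. For each $i\ne1$, record which of its orders put $i$ before receiver $1$. These $K-1$ records are distinct, because for any two such receivers $i$ and $j$ some order lists $i$, $1$, $j$ in this sequence. Hence $2^{|\Pi|}\ge K-1$.
\end{proof}

Theorem~\ref{thm:universal} is sharp in its dependence on $K$. The factor in front of $\log K$ grows quickly with $n$ and $L$, and we do not claim that it is optimal.

\section{Two-Antenna Case}\label{sec:two}

We illustrate the results for $n=2$ and single-antenna receivers.

\textbf{Example 1:} Let
\[
H_1=[1\ \ 0],\quad H_2=[0\ \ 1],\quad H_3=\tfrac1{\sqrt2}[1\ \ 1],\quad H_4=\tfrac1{\sqrt2}[1\ \ {-1}].
\]
Then $B_1+B_2=B_3+B_4=I$. If $\mathcal A(M)=\{1,2\}$, receivers 1 and 2 would give $\tr M<2$, while receivers 3 and 4 would give $\tr M\ge2$. So the order $(1,2,3,4)$ is not admissible. By Theorem~\ref{thm:order}, for any weights $w_1>w_2>w_3>w_4>0$, any eavesdropper and any power, an optimal solution for this order serves at most three receivers. At least four orders are optimal.

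\textbf{Example 2:} Corollary~\ref{cor:main} shows that all $24$ orders can be necessary for four receivers, whereas the $120$ orders for five receivers are never all necessary. For general $K$, Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} with groups of four give
\[
24^{\lfloor K/4\rfloor}\le\nu(K,2,1)\le25^K.
\]
A second transmit antenna thus raises the worst-case number of orders from one to $2^{\Theta(K)}$.

\section{Conclusions}\label{sec:conc}

We have refined the descending-weight rule for the $K$-receiver MIMO wiretap channel by a separation condition that depends only on the legitimate channels. For $n\ge2$ and a bounded number of antennas per receiver, it shows that $(\Theta(\min\{K,n^2\}))^K$ encoding orders are necessary in the worst case, and always sufficient, for the exact secrecy capacity region. For fixed $n\ge2$ and a fixed small relative loss, $\Theta(\log K)$ channel-independent orders are necessary and sufficient. Setting $G=0$ gives the same conclusions for the MIMO-BC. It remains open whether the factor $\log 2r$ in the upper bound is needed when the number of receive antennas grows.

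\appendices

\section{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

Let $S_0$ be the sum of the covariances encoded after $i$. Put $B_e=E$. For $a\in\{i,j,e\}$ define
\[
C_a=J(B_a,S_0),\qquad P_a=I_{2n}+V^\dagger C_aV\succ0,\qquad\text{where } V=[\,Q_i^{1/2}\ \ Q_j^{1/2}\,].
\]
Let $W$ consist of the first $n$ columns of $I_{2n}$. Let the columns of $W'$ be an orthonormal basis of the $n$-dimensional kernel of $W^\dagger P_i$. Since $P_i\succ0$, the matrix $Z=[\,W\ \ W'\,]$ is invertible. The new covariances are
\[
Q_j'=VW'W'^\dagger V^\dagger,\qquad Q_i'=V(I-W'W'^\dagger)V^\dagger.
\]
They are positive semidefinite and add up to $Q_i+Q_j$, so all other rates are unchanged. Write
\begin{align*}
x_a&=\log|W^\dagger P_aW|=\log|I+C_aQ_i|,\\
y_a&=\log|W'^\dagger P_aW'|=\log|I+C_aQ_j'|,\\
t_a&=\log|P_a|=\log|I+C_a(Q_i+Q_j)|.
\end{align*}
By \eqref{eq:J2}, the rates before and after the interchange are
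\begin{align*}
R_i&=x_i-x_e,& R_j&=(t_j-x_j)-(t_e-x_e),\\
R_j'&=y_j-y_e,& R_i'&=(t_i-y_i)-(t_e-y_e).
\end{align*}
Fischer's inequality says that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Applied to $Z^\dagger P_aZ$, it gives
\[
\delta_a:=x_a+y_a-t_a-\log|Z^\dagger Z|\ge0.
\]
Also $\delta_i=0$, because $Z^\dagger P_iZ$ is block diagonal. Hence
\[
R_i'-R_i=\delta_e,\qquad R_j'-R_j=\delta_j-\delta_e.
\]
Take $\alpha=\delta_e$ and $\beta=\delta_j$. If $B_i=E$, then $\delta_e=\delta_i=0$. \qed

\section{Proof of Lemma~\ref{lem:enh}}\label{app:enh}

Let $F_k(S)=J(B_k,S)-J(E,S)$. The gradient of the WSR in $Q_j$ is
\[
\nabla_j=\sum_{k\le j}w_kF_k(S_k)-\sum_{k<j}w_kF_k(S_{k+1}).
\]
The feasible set is convex, so the optimal point also maximizes the linear function defined by these gradients. This is a strictly feasible semidefinite program. By duality there are $\Lambda\succeq0$ and $\Psi_j\succeq0$ with
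\[
\nabla_j+w_j\Psi_j=\Lambda,\qquad \Psi_jQ_j=Q_j\Psi_j=0.
\]
Put $\theta_j=w_{j+1}/w_j\in(0,1]$. The equation for $j=1$ and the differences of consecutive equations give
\begin{align}
F_1(S_1)+\Psi_1&\succeq0,\label{eq:k1}\\
F_j(S_{j+1})+\Psi_j&=\theta_j\,[F_{j+1}(S_{j+1})+\Psi_{j+1}],\qquad j<m.\label{eq:k2}
\end{align}

We construct $N_m,\dots,N_1\succeq0$ such that
\begin{equation}\label{eq:N}
J(N_j,S)=J(B_j,S)+\Psi_j\qquad\text{for }S=S_{j+1}\text{ and for }S=S_j.
\end{equation}
It is enough to arrange this for $S=S_{j+1}$. Indeed, $\Psi_jQ_j=Q_j\Psi_j=0$ gives, for any $C\succeq0$,
\[
J(C+\Psi_j,Q_j)=(C+\Psi_j)(I+Q_jC)^{-1}=J(C,Q_j)+\Psi_j,
\]
and the case $S=S_j$ then follows from \eqref{eq:J1}.

Start with $N_m=B_m+\Psi_m$. Once $N_{j+1}$ is defined, \eqref{eq:k2} reads
\begin{equation}\label{eq:mix}
J(B_j,S_{j+1})+\Psi_j=\theta_jJ(N_{j+1},S_{j+1})+(1-\theta_j)J(E,S_{j+1}).
\end{equation}
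The right side lies in the convex set $\mathcal D(S_{j+1})$. It therefore equals $J(N_j,S_{j+1})$ for a unique $N_j\succeq0$, which completes the construction.

\textit{Monotonicity and part (a).} The inverse of $J(\cdot,S)$ preserves $\preceq$. So \eqref{eq:N} gives $N_j\succeq B_j$, and \eqref{eq:k1} gives $N_1\succeq E$. At $S=S_{j+1}$, equation \eqref{eq:mix} can be rewritten as
\[
\theta_j[J(N_{j+1},S)-J(N_j,S)]=(1-\theta_j)[J(N_j,S)-J(E,S)].
\]
By induction, $N_{j+1}\succeq N_j\succeq E$, and $N_{j+1}=N_j$ if $\theta_j=1$.

\textit{Part (b).} By \eqref{eq:N} and \eqref{eq:J3},
\[
\Psi_j=(I+B_jS_{j+1})^{-1}(N_j-B_j)(I+S_{j+1}N_j)^{-1}.
\]
Hence $(N_j-B_j)(I+S_{j+1}N_j)^{-1}Q_j=0$. By \eqref{eq:J3} again,
\[
J(S_j,N_j)-J(S_{j+1},N_j)=(I+S_{j+1}N_j)^{-1}Q_j(I+N_jS_j)^{-1},
\]
and the claim follows.

\textit{Part (c).} Suppose that $B_j\preceq N_{j-1}$ and $\theta=\theta_{j-1}<1$. Put $C=J(B_j,S_j)$ and $C_e=J(E,S_j)$. By \eqref{eq:N} and \eqref{eq:mix},
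\[
C\preceq J(N_{j-1},S_j)=\theta(C+\Psi_j)+(1-\theta)C_e.
\]
Multiplying on both sides by $Q_j^{1/2}$ removes $\Psi_j$ and gives
\[
Q_j^{1/2}CQ_j^{1/2}\preceq Q_j^{1/2}C_eQ_j^{1/2}\prec I,
\]
where the strict inequality holds because $C_e\in\mathcal D(Q_j)$ by \eqref{eq:J1}. Now \eqref{eq:J2} yields
\[
R_j=\log|I-Q_j^{1/2}C_eQ_j^{1/2}|-\log|I-Q_j^{1/2}CQ_j^{1/2}|\le0.
\]
So $R_j>0$ forces $B_j\not\preceq N_{j-1}$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\textit{Shattered sets for $r=1$.} Here $k\in\mathcal A(M)$ if and only if $\tr(B_kM)<1$, and we use the standard argument for half-spaces. Any $n^2+1$ of the matrices $B_k$ satisfy a nontrivial real relation $\sum_kc_kB_k=0$. We may assume that $\sum_kc_k\ge0$. If these receivers were shattered, some $M$ would have $\tr(B_kM)\ge1$ exactly when $c_k>0$. Then
\[
0=\sum_kc_k\tr(B_kM)\ge\sum_kc_k\ge0.
\]
The first inequality is strict if some $c_k$ is negative, and the second is strict otherwise. This is a contradiction.

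\textit{Shattered sets for $r\ge2$.} We use Warren's bound \cite{warren} in the form given in \cite{gj}: $s\ge d$ real polynomials of degree at most $r$ in $d$ variables have at most $(8ers/d)^d$ sign patterns.

Only $B_k$ matters, so we may assume that $H_k$ has $r$ rows. Then $k\in\mathcal A(M)$ if and only if the $r$ leading principal minors of $I-H_kMH_k^\dagger$ are positive. These minors are real polynomials of degree at most $r$ in the $d=n^2$ real coordinates of $M$. If $xd$ receivers are shattered and $x\ge4$, the bound with $s=rxd$ gives
\[
2^x\le8er^2x\le8er^2\,2^{x/2}.
\]
Hence $x\le2\log_2(8er^2)<9+4\log_2r$.

\textit{Admissible orderings.} Let $\tau(m)$ be the largest number of admissible orderings of a set of $m$ receivers. For $m<2D$ we have $\tau(m)\le m!\le(6D)^m$. For $m\ge2D$ we prove by induction that
\begin{equation}\label{eq:ind}
\tau(m)\le(6D)^m\Big(\frac{D}{13m}\Big)^D.
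\end{equation}

First let $x=m/D\in[2,4]$. Since $D\ge4$, we have $m\ge8$, and so
\[
\tau(m)\le m!\le(m/2)^m=(6D)^m(x/12)^{xD}.
\]
The function $x\log(12/x)-\log(13x)$ is concave on $[2,4]$. Its values at the endpoints are $\log(36/26)$ and $\log(81/52)$, both positive. Thus $(x/12)^x\le1/(13x)$, which gives \eqref{eq:ind}.

Now let $m>4D$, and put $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Both are at least $2D$. An admissible ordering is determined by the set of its first $m_1$ entries and by admissible orderings of that set and of its complement. The set is cut out by some $\mathcal A(M)$. By Sauer's lemma \cite{sauer}, a class of VC dimension at most $D$ cuts out at most $(em/D)^D$ subsets of $m\ge D$ points. Therefore
\[
\tau(m)\le\Big(\frac{em}{D}\Big)^D\tau(m_1)\tau(m_2)\le(6D)^m\Big(\frac{emD}{169\,m_1m_2}\Big)^D.
\]
Since $m_1m_2\ge(m^2-1)/4$ and $m\ge17$, we have $em^2\le13m_1m_2$. This gives \eqref{eq:ind}. \qed

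\begin{thebibliography}{99}

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.

\bibitem{eu} E.~Ekrem and S.~Ulukus, ``The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011; arXiv:0903.3096.

\bibitem{qvp} Y.~Qi, M.~Vaezi, and H.~V. Poor, ``$K$-receiver wiretap channel: Optimal encoding order and signaling design,'' arXiv:2206.00717, 2022.

\bibitem{qv} Y.~Qi and M.~Vaezi, ``Optimal order of encoding for Gaussian MIMO multi-receiver wiretap channel,'' in \emph{Proc. IEEE ISIT}, 2022; arXiv:2205.06412.

\bibitem{th} D.~N.~C. Tse and S.~V. Hanly, ``Multiaccess fading channels---Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.

\bibitem{vjg} S.~Vishwanath, N.~Jindal, and A.~Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.

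\bibitem{wss} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, 2006.

\bibitem{yr} W.~Yu and W.~Rhee, ``Degrees of freedom in wireless multiuser spatial multiplex systems with multiple antennas,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~10, 2006.

\bibitem{sy} K.~Shen and W.~Yu, ``Lagrangian duality of capacity regions of broadcast and multiple-access channels,'' arXiv:2612.44370.

\bibitem{ck} J.~Cibulka and J.~Kyn\v{c}l, ``Tight bounds on the maximum size of a set of permutations with bounded VC-dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~119, pp.~1461--1478, 2012.

\bibitem{spencer} J.~Spencer, ``Minimal scrambling sets of simple orders,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~22, 1971.

\bibitem{furedi} Z.~F\"uredi, ``Scrambling permutations and entropy of hypergraphs,'' \emph{Random Structures Algorithms}, vol.~8, pp.~97--104, 1996.

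\bibitem{warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.

\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, pp.~131--148, 1995.

\bibitem{sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, 1972.

\end{thebibliography}

\end{document}
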